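# The Feature Dimension Required by Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) learns a feature given which the response has the same law in every domain. Toyota and Fukumizu (2024) proved that IRM minimizes the out-of-distribution (o.o.d.) risk under several conditions, one being that the feature dimension is at least the number $d_1$ of invariant inputs. We determine how far this dimension can be lowered.

If the invariant conditional law has Jacobian rank at most $r$, the worst-case dimension needed by a continuous invariance of all domains is exactly $\min\{d_1,2r+1\}$ for $r\ge2$, and $\min\{d_1,2\}$ for $r=1$. This holds even for a scalar response. The lower bound rests on a new topological example: a smooth map of rank $r$ on the $(2r+1)$-dimensional cube that does not factor continuously through $\mathbb R^{2r}$.

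If invariance is imposed only on $k$ training domains and features are piecewise $C^1$, the exact worst-case requirement for a $d_{\mathcal Y}$-dimensional response is $\min\{d_1,d_{\mathcal Y}+k-1\}$. At a fixed feature dimension, adding one domain can change the IRM solution from the optimal predictor to a constant.

## 1 Introduction

A predictor fitted in a few domains may rely on correlations that disappear elsewhere. Arjovsky et al. (2019) measure this failure by the o.o.d. risk
$$\mathcal R^{o.o.d.}(f)=\sup_{e\in\mathcal E}\mathcal R^e(f),$$
where $\mathcal E$ is a set of domains and $\mathcal R^e$ is the risk in domain $e$. IRM composes a feature map $\Phi:\mathcal X\to\mathbb R^h$ with a head $w$. Given training domains $\mathcal E_{tr}\subset\mathcal E$, it solves
$$\min_{\Phi\in\mathcal J,\ w\text{ continuous}}\ \sum_{e\in\mathcal E_{tr}}\mathcal R^e(w\circ\Phi).\tag{1}$$
Here $\mathcal J$ is a class of *invariances*, maps for which the law of $Y$ given $\Phi(X)$ does not depend on the domain.

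Toyota and Fukumizu (2024) studied (1) for inputs $X=(X_1,X_2)$, with $\mathcal E$ the set of all distributions sharing one law of $Y$ given $X_1$. They proved that its solutions minimize the o.o.d. risk under conditions that include the following:

- (i) The continuous invariances of $\mathcal E_{tr}$ are those of $\mathcal E$.
- (ii) The training supports cover the range of $X_1$.
- (iii) The feature dimension $h$ is at least the dimension $d_1$ of $X_1$.

Condition (iii) is the one the learner controls, and it allows no compression of $X_1$. Yet the law of $Y$ may respond, near each input, to only $r\ll d_1$ directions. A linear model would then need just $r$ features. How many features does IRM need in general, and what happens when it has fewer?

We give exact worst-case answers, both when invariance is required over all domains and when it is required over the training domains alone. In the first case the obstruction is topological and roughly doubles $r$. In the second it is statistical and costs one feature per additional domain.

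Section 2 states the results, and Section 3 compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2 Main Results

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$, with $\mathcal X_1=[-1,1]^{d_1}$ and $\mathcal X_2=\mathbb R^{d_2}$. Toyota and Fukumizu take $\mathcal X_1=\mathbb R^{d_1}$. We use a cube so that a continuous head on the set of attained features extends to $\mathbb R^h$.

A *mechanism* is a positive, jointly continuous conditional density $p^I(y|x_1)$ that is smooth in $x_1$ for every $y$. "Smooth" means $C^\infty$ on a neighborhood of the cube. As in Rojas-Carulla et al. (2018), $\mathcal E$ consists of all laws of $(X,Y)$ under which $Y$ given $X_1$ has density $p^I$. In particular, each $x\in\mathcal X$ defines a *point domain*, in which $X=x$ almost surely.

A map $\Phi:\mathcal X\to\mathbb R^h$ is an invariance of a set of domains if a single Markov kernel $\kappa$ is a version of $P_{Y|\Phi(X)}$ in all of them. Write $\mathcal I^{C_0}$ for the continuous invariances of $\mathcal E$.

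We use two losses.

- For the least square loss, $\mathcal Y=\mathbb R^{d_{\mathcal Y}}$ and $f^I(x_1)=\mathbb E[Y|X_1=x_1]$. We assume that $f^I$ is smooth and that the conditional second moments are bounded.
- For the cross entropy loss, $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and $f^I(x_1)=p^I(\cdot|x_1)$.

In both cases $f^I$ minimizes the o.o.d. risk (Toyota and Fukumizu, 2024, Lemmas 3 and 5).

Let $d^*$ be the least $h\ge1$ for which $\mathcal I^{C_0}$ is nonempty. Under Condition (i), the constraint set in (1) is $\mathcal I^{C_0}$, and the inequality $h\ge d^*$ is the exact replacement for Condition (iii).

**Proposition 1.** *Let $\mathcal J=\mathcal I^{C_0}$, and let $\mathcal E_{tr}$ be finite and satisfy Condition (ii). If $h<d^*$, problem (1) is infeasible. If $h\ge d^*$, it has solutions, and all of them satisfy $w\circ\Phi=f^I$.*

We compare $d^*$ with the *rank* of the mechanism,
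$$\max_{x_1\in\mathcal X_1}\ \dim\operatorname{span}\{\nabla_{x_1}p^I(y|x_1):y\in\mathcal Y\}.$$
Put
$$\omega(1)=2,\qquad \omega(r)=2r+1\quad(r\ge2).$$

### 2.1 Case I: Least Square Loss

**Theorem 2 (invariance over all domains).** *Fix $d_1,d_2,d_{\mathcal Y},r\ge1$, and let $D=\min\{d_1,\omega(r)\}$.*

*(a) Every mechanism of rank at most $r$ has $d^*\le D$.*

*(b) Some mechanism of rank at most $r$ has $d^*=D$. For this mechanism there is $\gamma>0$ with the following property. If $h<D$ and $\Phi:\mathcal X\to\mathbb R^h$ is continuous, then two point domains have the same feature value, while their laws of $Y$ are at least $\gamma$ apart in total variation.*

For $d_{\mathcal Y}=1$, the optimal predictor is a single feature, but invariance can require $2r+1$. Also, Condition (iii) cannot be weakened even for mechanisms of rank about $d_1/2$.

We next drop Condition (i). Call $\Phi$ *piecewise $C^1$* if it is locally Lipschitz and is $C^1$ on an open set of full Lebesgue measure. ReLU networks and networks with $C^1$ activations have this property. Call a domain *regular* if $X_1$ has a smooth positive density.

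**Theorem 3 (invariance over $k$ training domains).** *Let $\mathcal J$ be the class of piecewise $C^1$ invariances of $k$ regular training domains, and let $D=\min\{d_1,d_{\mathcal Y}+k-1\}$.*

*(a) For every mechanism, every such set of domains and every $h\ge D$, some feasible pair in (1) satisfies $w\circ\Phi=f^I$.*

*(b) There are a mechanism, $k$ regular domains and $\gamma>0$ with the following properties. For $h\ge D$, every solution of (1) equals $f^I$. For $h<D$, every feasible pair satisfies*
$$\mathcal R^{o.o.d.}(w\circ\Phi)\ge\min_f\mathcal R^{o.o.d.}(f)+\gamma.\tag{2}$$

*(c) In the example of (b), let $d_{\mathcal Y}=1$, $2\le k\le d_1$ and $h=k-1$. Then (1) has solutions, and all of them are the constant predictor $0$. After any one training domain is deleted, (1) has solutions, and all of them equal $f^I$.*

**On the example.** Its domains have density ratios bounded above and below, and $X_2$ is independent noise. The failure therefore involves neither spurious correlation nor lack of overlap.

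**On the regularity of features.** Some regularity is necessary in Theorem 3. Denny (1964) constructed a continuous $G:\mathbb R^{d_1}\to\mathbb R$ that is injective outside a null set. The map $(f^I(x_1),G(x_1))$ is then an invariance of any family of regular domains.

### 2.2 Case II: Cross Entropy Loss

**Theorem 4.** *Fix $d_1,d_2,r\ge1$ and $m\ge2$, and let $D=\min\{d_1,m-1,\omega(r)\}$.*

*(a) The largest value of $d^*$ among mechanisms of rank at most $r$ is $D$.*

*(b) If $m\ge D+2$, there are a mechanism of rank at most $r$ and $\gamma>0$ such that (2) holds for all $h<D$, all continuous $\Phi:\mathcal X\to\mathbb R^h$ and all measurable $w$.*

Part (b) does not assume that $\Phi$ is invariant. No choice of training domains or penalty can make up for the missing dimension.

### 2.3 Novelty and Significance of Theorems 2–4

**Exact thresholds.** The upper and lower bounds agree for all values of the parameters. Each lower bound comes with a gap that is uniform over the feature maps considered, except that Theorem 4(b) needs one spare class.

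**The last dimension.** The Borsuk–Ulam theorem gives the lower bound $2r$. Our main technical contribution is the step to $2r+1$ in Theorem 7. Mapping the cube onto a polyhedron that does not embed in $\mathbb R^{2r}$ is not enough for this. A feature may distinguish inputs that the mechanism identifies, so it need not induce an embedding of the image. Indeed, some graphs need three dimensions, while every rank-one mechanism needs only two.

**The cost of more domains.** Additional domains are usually valued because they exclude spurious features. Theorem 3 shows that, unless $h$ grows with their number, they can also exclude the optimal predictor.

## 3 Previous Works

Toyota and Fukumizu (2024) gave the sufficient condition $h\ge d_1$ and proved that invariances of $\mathcal E$ depend only on $x_1$. We reuse their argument in Lemma 5. Arjovsky et al. (2019), Rosenfeld et al. (2021) and Chen et al. (2022) count the domains needed to remove spurious features in linear models. Kamath et al. (2021) exhibit failures of IRM in small discrete models. These works do not determine the dimension needed by a nonlinear invariance.

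The number $d^*$ is the least dimension of a continuous sufficient reduction of $X_1$. Barankin and Katz (1959) studied the minimal dimension of sufficient statistics through local rank conditions. Jacot (2023) compared the Jacobian rank of a piecewise linear map with the least dimension through which it factors, and gave an example in which they are 1 and 2. Upper bounds of the form $2r+1$ go back to Menger, Nöbeling and Whitney; see also Sontag (2002). Our upper bound adapts that general position argument. For $r=1$ we use a theorem of Esmayli and Hajłasz (2022).

The closest lower bound is due to Izydorek and Jaworowski (1995). They map $S^{2r-1}$ into a contractible $r$-dimensional complex without identifying antipodal points. This yields the bound $2r$, and Lemma 8 is an explicit version of their result. The method stops there, since every map from $S^{2r}$ to an $r$-dimensional polyhedron identifies an antipodal pair (see Volovikov and Shchepin, 2005). We go further by combining their result with a vanishing lemma and the homological van Kampen–Flores theorem of Goaoc et al. (2017).

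The construction in Theorem 3(a) is the balancing score of Rosenbaum and Rubin (1983), with domains in place of treatments. A conditional covariance identity like the one in our lower bound is used for treatment effects by D'Amour and Franks (2021). The new parts of Theorem 3 are (b) and (c).

## 4 Proofs

### 4.1 Proof Sketch of Main Theorems

Call a continuous map $\Psi:\mathcal X_1\to\mathbb R^h$ *separating* if $\Psi(x_1)=\Psi(x_1')$ implies $p^I(\cdot|x_1)=p^I(\cdot|x_1')$. Invariances of $\mathcal E$ correspond to separating maps, and $2r+1$ random linear functionals of $p^I$ form such a map.

For the matching lower bound, we start from an $r$-dimensional complex that does not embed in $\mathbb R^{2r}$. We puncture some of its faces to make it contractible, so that maps defined on it extend to the cube. The punctures destroy the obstruction to embedding. To restore it, we attach a solid torus along the rim of each hole and choose the mechanism on that torus so that, under any separating map into $\mathbb R^{2r}$, the rim bounds a chain near the image of the torus. These chains refill the holes.

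For Theorem 3, we choose domains whose density ratios are conditional expectations of functions of $Y$. Invariance then forces the feature to retain every ratio.

### 4.2 Proof of Proposition 1 and the Upper Bound

**Lemma 5.** *A continuous map $\Phi$ belongs to $\mathcal I^{C_0}$ if and only if $\Phi(x)=\Psi(x_1)$ for a separating $\Psi$. In that case $f^I=w\circ\Psi$ for some continuous $w$.*

**Lemma 6.** *A mechanism of rank at most $r$ has a separating map into $\mathbb R^{\omega(r)}$.*

**Proof of Lemma 5.** Let $\Phi\in\mathcal I^{C_0}$ have common kernel $\kappa$. The point domains give
$$\kappa(\cdot|\Phi(x))=p^I(\cdot|x_1)\quad\text{for every }x.\tag{3}$$
Suppose that $\Phi(x_1,a)\ne\Phi(x_1,b)$. Choose $N\subset\mathcal Y$ whose probability under $p^I(\cdot|x_1)$ lies in $(0,1)$. Consider the domain with $X_1=x_1$ in which $X_2=a$ if $Y\in N$ and $X_2=b$ otherwise. It forces $\kappa(N|\Phi(x_1,a))=1$, contrary to (3). Hence $\Phi(x)=\Psi(x_1)$, and $\Psi$ is separating by (3).

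Conversely, a separating $\Psi$ is a quotient map onto the compact set $\Psi(\mathcal X_1)$. The map $x_1\mapsto p^I(\cdot|x_1)$ is continuous in total variation by Scheffé's lemma. It therefore descends to a continuous kernel on $\Psi(\mathcal X_1)$, and this kernel serves every domain. Likewise $f^I$ descends to a continuous function. Extend that function by Tietze's theorem, followed in classification by projection onto the simplex. ∎

**Proof of Proposition 1.** Infeasibility for $h<d^*$ is the definition of $d^*$. For $h\ge d^*$, pad a separating map with zeros. By Lemma 5, $f^I$ is feasible, and every feasible predictor $f$ is a continuous function of $x_1$. Its excess risk over $f^I$ in a domain is $\mathbb E\|f-f^I\|^2$ or $\mathbb E\,\mathrm{KL}(f^I\|f)$. By Condition (ii), this vanishes in all training domains only if $f=f^I$. ∎

**Proof of Lemma 6.** Take a countable dense set $\{y_i\}\subset\mathcal Y$. Extend each $p^I(y_i|\cdot)$ to a compactly supported smooth function on $\mathbb R^{d_1}$. Rescale it to obtain $g_i$ with $\|g_i\|_{C^i}\le2^{-i}$. Two points of $\mathcal X_1$ have the same conditional law exactly when all the $g_i$ agree at them.

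Let $\xi_i$ be independent and uniform on $[0,1]^{2r+1}$, and put $\Psi=\sum_i\xi_ig_i$. Fix $i$ and condition on all $\xi_l$ with $l\ne i$. If $x,x'\in\mathcal X_1$ satisfy $\Psi(x)=\Psi(x')$ and $g_i(x)\ne g_i(x')$, then
$$\xi_i=-\sum_{l\ne i}\xi_l\,\frac{g_l(x)-g_l(x')}{g_i(x)-g_i(x')}.$$
The right side is a smooth function of $(x,x')$ wherever the denominator is nonzero. At points of $\mathcal X_1^2$, its derivative has rank at most $2r$. Thus $\xi_i$ is a critical value, an event of probability zero by Sard's theorem. A union over $i$ shows that $\Psi$ is almost surely separating.

For $r=1$, we use Theorem 1.9 of Esmayli and Hajłasz (2022): *a Lipschitz map from a cube to a metric space whose metric derivative has rank at most one almost everywhere factors, by Lipschitz maps, through a metric tree.* This applies to $(g_i):\mathcal X_1\to\ell^\infty$, whose metric derivative is $v\mapsto\sup_i|\nabla g_i\cdot v|$.

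The image of $\mathcal X_1$ in the tree is a locally connected continuum with no simple closed curve, that is, a dendrite. Every dendrite embeds in $\mathbb R^2$ (Nadler, 1992, Chapter X). Composing with such an embedding gives a separating map. ∎

### 4.3 A Map of Rank $r$ That Needs $2r+1$ Features

Write $Q=[-1,1]^D$. All chains, homology and cohomology have coefficients in $\mathbb Z_2$.

**Theorem 7.** *Let $2\le D\le\omega(r)$. There are a smooth map $g:Q\to Q$ of Jacobian rank at most $r$ and $\delta>0$ such that every continuous $\Psi:Q\to\mathbb R^{D-1}$ admits $x,x'\in Q$ with*
$$\Psi(x)=\Psi(x'),\qquad\|g(x)-g(x')\|\ge\delta.$$

The proof uses two lemmas.

**Lemma 8.** *For $2\le d\le2r$, there is a continuous $t:\mathbb R^d\to\mathbb R^d$ with $t(u)\ne t(-u)$ for all $u\ne0$, whose image lies in a finite union of subspaces of dimension at most $r$.*

**Lemma 9.** *Let $n,q\ge1$, let $O\subset\mathbb R^{n+q}$ be open, and let $B^{n+1}$ be the closed unit ball. Suppose that a continuous map $F:B^{n+1}\times S^q\to O$ satisfies*
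$$F(u,s)\ne F(-u,s')\qquad\text{for all }u\in S^n\text{ and }s,s'\in S^q.$$
*Then $F_*:H_q(B^{n+1}\times S^q)\to H_q(O)$ is zero.*

**Proof of Lemma 8.** Identify $\mathbb R^d$ with $\mathbb R^{d+1}/\mathbb R\mathbf 1$, and put $\ell=\lceil d/2\rceil\le r$. Order the coordinates of $u$ as $u_{(1)}\ge\dots\ge u_{(d+1)}$. Let $t(u)$ be the class of the vector
$$\tilde t(u)=\big(\max\{u_i-u_{(\ell+1)},0\}\big)_i.$$
This is well defined and continuous, and $\tilde t(u)$ has at most $\ell$ nonzero entries.

The supports of $\tilde t(u)$ and $\tilde t(-u)$ are $\{i:u_i>u_{(\ell+1)}\}$ and $\{i:u_i<u_{(d+1-\ell)}\}$. Since $d+1-\ell\in\{\ell,\ell+1\}$, these sets are disjoint, and they are both empty only when $u$ is a constant vector. So $\tilde t(u)\ne\tilde t(-u)$ for $u\ne0$. Both vectors have minimum entry zero, so they also differ modulo $\mathbf 1$. ∎

**Proof of Lemma 9.** Put $f=F(0,\cdot)$ and $N=n+2q$. It suffices to prove that $\langle c,f_*[S^q]\rangle=0$ for every $c\in H^q(O)$. For a space $Z$, define
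$$\Gamma Z=(S^\infty\times Z\times Z)\big/\big((e,z,z')\sim(-e,z',z)\big).$$
It contains the diagonal $\Delta Z=\mathbb{RP}^\infty\times Z$. Let $\nu$ generate $H^1(\mathbb{RP}^\infty)$.

**Step 1: a class supported on the diagonal.** Use the coordinates $(z+z')/2$ and $z-z'$. They show that $\Delta O$ has a tubular neighborhood in $\Gamma O$ isomorphic to the sum of $n+q$ copies of the tautological line bundle. The Thom class of this bundle restricts to $\nu^{n+q}$ on the zero section.

Multiply the Thom class by $1\times c$. By excision, the product defines a class in $H^N(\Gamma O,\Gamma O\setminus\Delta O)$. Its image $\alpha\in H^N(\Gamma O)$ satisfies
$$\alpha|_{\Gamma O\setminus\Delta O}=0,\qquad\alpha|_{\Delta O}=\nu^{n+q}\times c.\tag{4}$$

**Step 2: two evaluations.** Let $\beta$ be the pullback of $\alpha$ under $\Gamma f:\Gamma S^q\to\Gamma O$. Consider the following closed $N$-manifolds in $\Gamma S^q$:
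$$A=\mathbb{RP}^{n+q}\times S^q\subset\Delta S^q,\qquad A'=(S^n\times S^q\times S^q)/\!\sim.$$
By (4), $\langle\beta,[A]\rangle=\langle c,f_*[S^q]\rangle$. On $A'$, the formula
$$[u,s,s']\longmapsto[u,F(\lambda u,s),F(-\lambda u,s')],\qquad0\le\lambda\le1,$$
is a well-defined homotopy starting at $\Gamma f$. By hypothesis, its final map avoids $\Delta O$. Hence $\langle\beta,[A']\rangle=0$.

**Step 3: $[A]$ equals $0$ or $[A']$ in $H_N(\Gamma S^q)$.** Choose a base point $*\in S^q$. Let $P=\Gamma\{*\}=\mathbb{RP}^\infty$, and let $W\subset\Gamma S^q$ be the set where $s=*$ or $s'=*$. Then
$$W/P\cong(S^\infty\times S^q)/(S^\infty\times\{*\})\simeq S^q.$$
Thus $H_N(W,P)=0$, and the map $H_N(\Gamma S^q,P)\to H_N(\Gamma S^q,W)$ is injective.

Give $S^\infty$ its hemispherical cells and $S^q$ its two-cell structure. Outside $W$, the space $\Gamma S^q$ then has exactly one cell in each dimension $j+2q$ with $j\ge0$. The cell of dimension $N$ is the top cell of $A'$. So $[A']$ generates $H_N(\Gamma S^q,W)$, and therefore $[A]\in\{0,[A']\}$ in $H_N(\Gamma S^q,P)$.

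Finally, the projection $\Gamma S^q\to P$ is a retraction, so $H_N(\Gamma S^q)\cong H_N(P)\oplus H_N(\Gamma S^q,P)$. Both $A$ and $A'$ project into $\mathbb{RP}^{n+q}$, whose dimension is less than $N$. Their components in $H_N(P)$ therefore vanish. This proves Step 3.

Steps 2 and 3 together give $\langle c,f_*[S^q]\rangle=0$. ∎

We also need the following result of Goaoc et al. (2017, Definition 10 and Corollary 13).

**Homological van Kampen–Flores theorem.** *Let $L$ be the $r$-skeleton of the simplex with $2r+3$ vertices. There is no chain map from the simplicial chains of $L$ to the singular chains of $\mathbb R^{2r}$ that sends each vertex to a point and sends disjoint faces to chains with disjoint supports.*

**Proof of Theorem 7.**

**Step 1: reduction to a continuous map.** It suffices to find a compact polyhedron $K\subset\mathbb R^D$ of dimension at most $r$, a continuous map $g_0:Q\to K$ and a compact set $R\subset Q\times Q$ such that:

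- (A) $g_0(x)\ne g_0(x')$ for every $(x,x')\in R$.
- (B) Every continuous $\Psi:Q\to\mathbb R^{D-1}$ identifies some pair in $R$.

To see this, triangulate $K$ with vertices $z_j$, and let $\lambda_j(x)$ be the barycentric coordinates of $g_0(x)$. Choose smooth functions $\mu_j\ge0$ that are uniformly close to $\lambda_j$ and vanish wherever $\lambda_j$ does. One obtains them by smoothing $\lambda_j$ and then cutting off small values.

The map $g=\sum_j\mu_jz_j/\sum_j\mu_j$ is smooth and close to $g_0$. It takes values in $K$, so its rank is at most $r$. By (A) and compactness, a close enough approximation separates all pairs in $R$ by a fixed positive distance. Rescaling puts its image in $Q$.

For $D\le2r$, take $g_0=t$ from Lemma 8 and $R=\{(u,-u):\|u\|=1\}$. Then (B) is the Borsuk–Ulam theorem. From now on, let $D=2r+1$ with $r\ge2$.

**Step 2: a contractible subset of the cube.** Realize the complex $L$ linearly in the interior of $Q$, with vertices in general position. Fix a vertex $v_0$, and call a face *special* if it has dimension $r$ and does not contain $v_0$. The remaining faces form a cone $L_0$ with apex $v_0$.

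For each special face $\sigma$, choose affine coordinates $(a,b)\in\mathbb R^r\times\mathbb R^{r+1}$ centered at its barycenter, with $\sigma\subset\{b=0\}$. Scale them so that the boxes $\{\|a\|\le4,\|b\|\le4\}$ are pairwise disjoint and lie in $Q$. Require also that each box meets $L$ exactly in the disc $\{\|a\|\le4,b=0\}$, and that this disc lies in the relative interior of $\sigma$. Put
$$T_\sigma=\{(\|a\|-2)^2+\|b\|^2\le1\},\qquad C_\sigma=\big(\sigma\setminus\{\|a\|<3\}\big)\cup T_\sigma.$$

The coordinates $u=(\|a\|-2,b)$ and $s=a/\|a\|$ identify $T_\sigma$ with $B^{r+2}\times S^{r-1}$. The solid torus $T_\sigma$ meets the punctured face in $\{u_0\}\times S^{r-1}$, where $u_0=(1,0)$. Consequently, $C_\sigma$ strongly deformation retracts onto $T_\sigma$, and also onto $\partial\sigma$.

For nonspecial faces put $C_\sigma=\sigma$, and let $C=\bigcup_\sigma C_\sigma$. Then $C$ deformation retracts onto the cone $L_0$, so $C$ is contractible.

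**Step 3: the map and the pairs.** Since $r\ge2$, we have $r+2\le2r$. Lemma 8 therefore gives a map $t:B^{r+2}\to U$ into a compact polyhedron of dimension at most $r$, with $t(u)\ne t(-u)$ for $\|u\|=1$.

For each special $\sigma$, attach a separate copy $U_\sigma$ of $U$ to $L$ by identifying $t(u_0)$ with the barycenter of $\sigma$. The resulting polyhedron $K$ has dimension $r$, so it can be realized in $\mathbb R^{2r+1}$. Define $g_0:C\to K$ as follows.

- Outside the boxes, it is the identity of $L$.
- On $\{3\le\|a\|\le4,\ b=0\}$, it is $a\mapsto4(\|a\|-3)a/\|a\|$.
- On $T_\sigma$, it is $(u,s)\mapsto t(u)\in U_\sigma$.

These definitions agree on their overlaps. Since $C$ is contractible, $g_0$ is homotopic to a constant. By Borsuk's homotopy extension theorem for maps into polyhedra, $g_0$ extends continuously to $Q$.

Let $R$ consist of two kinds of pairs:

1. all pairs in $C_\sigma\times C_\tau$, where $\sigma$ and $\tau$ are disjoint faces of $L$;
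2. all pairs $((u,s),(-u,s'))$ in a common torus $T_\sigma$, with $\|u\|=1$.

This set is compact. We have $g_0(C_\sigma)\subset\sigma\cup U_\sigma$ for special faces, and $g_0(C_\sigma)=\sigma$ otherwise. So $g_0$ separates pairs of the first kind. It separates pairs of the second kind by the choice of $t$. This proves (A).

**Step 4: proof of (B).** Suppose that a continuous $\Psi:Q\to\mathbb R^{2r}$ identifies no pair in $R$. By compactness, the sets $\Psi(C_\sigma)$ have open neighborhoods $O_\sigma$ such that $O_\sigma\cap O_\tau=\emptyset$ whenever $\sigma\cap\tau=\emptyset$.

For a special face $\sigma$, apply Lemma 9 to $\Psi:T_\sigma\to O_\sigma$, with $n=r+1$ and $q=r-1$. Its hypothesis holds because of the pairs of the second kind. Since $C_\sigma$ deformation retracts onto $T_\sigma$, we obtain
$$\Psi_*:H_{r-1}(C_\sigma)\to H_{r-1}(O_\sigma)\quad\text{is zero}.\tag{5}$$

Order the vertices of $L$. For a nonspecial face $\sigma$, let $\zeta(\sigma)$ be the singular simplex $\Psi|_\sigma$. This defines a chain map on $L_0$, which contains every face of dimension less than $r$. For a special face $\sigma$, (5) shows that the cycle $\zeta(\partial\sigma)$ bounds a chain in $O_\sigma$. Take that chain as $\zeta(\sigma)$.

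Now $\zeta$ is a chain map on $L$. It sends vertices to points, and each $\zeta(\sigma)$ is supported in $O_\sigma$. This contradicts the homological van Kampen–Flores theorem. ∎

### 4.4 Proof of Theorem 2

The next lemma encodes a vector in the law of the response.

**Lemma 10.** *Let $1\le a\le\min\{D,d_{\mathcal Y}\}$ and $\chi_j(y)=\sin(jy_1)$. There are $\varepsilon>0$ and positive densities $\pi(y|z)$ on $\mathbb R^{d_{\mathcal Y}}$, smooth in $y$ and $z\in[-1,1]^D$, such that*
$$\mathbb E[Y|z]=\varepsilon(z_1,\dots,z_a,0,\dots,0),\qquad\operatorname{tr}\operatorname{Cov}(Y|z)=d_{\mathcal Y},\qquad\mathbb E[\chi_j(Y)|z]=\varepsilon z_j\quad(j\le D).$$

**Proof.** The functions $1,y_1,\dots,y_{d_{\mathcal Y}},\|y\|^2,\chi_1,\dots,\chi_D$ are linearly independent. Hence each member $\phi$ of this list has a dual function $\eta_\phi\in C_c^\infty$, whose integral is one against $\phi$ and zero against the other members. Let $\varphi$ be the standard normal density, and set
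$$\pi(\cdot|z)=\varphi+\varepsilon\sum_{i\le a}z_i\eta_{y_i}+\varepsilon^2\Big(\sum_{i\le a}z_i^2\Big)\eta_{\|y\|^2}+\varepsilon\sum_{j\le D}z_j\eta_{\chi_j}.$$
This integrates to one and is positive for small $\varepsilon$. The stated moments follow by duality. ∎

**Proof of Theorem 2.** The identity of $\mathcal X_1$ is separating, so (a) follows from Lemmas 5 and 6.

For (b), we may assume $D\ge2$. Let $z$ denote the first $D$ coordinates of $x_1$. Put $p^I(y|x_1)=\pi(y|g(z))$, with $g$ from Theorem 7 and $\pi$ from Lemma 10 with $a=1$. By the chain rule, this mechanism has rank at most $r$.

Given a continuous $\Phi$ with $h<D$, set all input coordinates other than $z$ to zero, and pad the output to dimension $D-1$. Theorem 7 gives points $z,z'$ with equal features and $\|g(z)-g(z')\|\ge\delta$. The expectations of some $\chi_j$ in the two point domains differ by at least $\varepsilon\delta/\sqrt D$. Since $|\chi_j|\le1$, we can take $\gamma=\varepsilon\delta/(2\sqrt D)$. ∎

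### 4.5 Proof of Theorem 3

Index the domains by $e=0,\dots,k-1$, and let $\rho_e$ be the density of $X_1$ in domain $e$.

For (a), take $\Phi=x_1$ if $D=d_1$. Otherwise take
$$\Phi=(f^I,\ \rho_1/\rho_0,\ \dots,\ \rho_{k-1}/\rho_0).$$
The law of $(X_1,Y)$ in domain $e$ has density $\rho_e/\rho_0$ relative to its law in domain $0$. This density is a function of $\Phi$, so the conditional law of $Y$ given $\Phi$ is the same in both domains. Pad with zeros when $h>D$.

For (b), put $a=\min\{d_{\mathcal Y},d_1\}$ and $b=D-a$, so that $0\le b\le k-1$. Write the first $D$ coordinates of $x_1$ as $z=(u,v)\in[-1,1]^a\times[-1,1]^b$. Let $p^I(y|x_1)=\pi(y|z)$, with $\pi$ from Lemma 10.

In every training domain, let $X_2$ be standard normal and independent of $(X_1,Y)$. Let $\rho_0$ be uniform, and put
$$\rho_e=(1+v_e/2)\rho_0\qquad(1\le e\le b).$$
Any remaining domains receive arbitrary smooth positive densities $\rho_e$.

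All these domains have full support and satisfy $\mathbb E[Y|X]=f^I$. Thus, whenever $f^I$ is feasible, it is the only predictor solving (1). By (a), this settles the case $h\ge D$. Now let $h<D$, and let $(\Phi,w)$ be feasible.

**Step 1: the feature determines $v$ almost everywhere.** Fix $1\le e\le b$, and take all expectations in domain $0$. Let $c(\Phi)$ be the mean of $\chi_{a+e}$ under the common kernel. Since $\mathbb E[\chi_{a+e}(Y)|X]=\varepsilon v_e$, invariance in domains $0$ and $e$ gives
$$\mathbb E[\varepsilon v_e-c(\Phi)\mid\Phi]=0,\qquad\mathbb E[(1+v_e/2)(\varepsilon v_e-c(\Phi))\mid\Phi]=0.$$
Together these imply $\operatorname{Var}(v_e|\Phi)=0$. Hence $v=G\circ\Phi$ Lebesgue-almost everywhere, for some measurable $G$.

**Step 2: a rank bound.** Let $\Omega$ be an open set of full measure on which $\Phi$ is $C^1$, and write $J$ for the Jacobian. We claim that
$$\operatorname{rank}J(\Phi,v)\le h\quad\text{on }\Omega.\tag{6}$$
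The points near which $J\Phi$ has constant rank are dense in $\Omega$. Near such a point, the constant rank theorem gives $C^1$ coordinates $(s,s')$ in which $\Phi$ depends only on $s$, where $\dim s\le h$. By Step 1, Fubini's theorem and continuity, $v$ also depends only on $s$. So (6) holds on a dense subset of $\Omega$. It holds throughout $\Omega$ because the minors of the Jacobian are continuous.

**Step 3: the risk gap.** Suppose that $\sup_x\|w(\Phi(x))-f^I(x_1)\|<\varepsilon$. By Fubini's theorem, we can fix all coordinates other than $z$ so that almost every point of the resulting cube $Q=[-1,1]^D$ lies in $\Omega$. Approximate $w$ on the compact set $\Phi(Q)$ by a smooth $\tilde w$, keeping the strict inequality on $Q$. The map
$$F(z)=\big(\varepsilon^{-1}\tilde w_1(\Phi(z)),\dots,\varepsilon^{-1}\tilde w_a(\Phi(z)),\ v\big)$$
is Lipschitz and satisfies $\|F(z)-z\|\le\theta$ for some $\theta<1$.

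If $\|z_0\|_\infty\le1-\theta$, the map $z\mapsto z_0+z-F(z)$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, so $z_0\in F(Q)$. Thus $F(Q)$ has positive measure. But (6) gives $\det JF=0$ almost everywhere, so $F(Q)$ is null by the area formula. This is a contradiction.

The point domains now give $\mathcal R^{o.o.d.}(w\circ\Phi)\ge d_{\mathcal Y}+\varepsilon^2$, whereas $\mathcal R^{o.o.d.}(f^I)=d_{\mathcal Y}$. This proves (b) with $\gamma=\varepsilon^2$.

**Step 4: proof of (c).** Here $a=1$ and $b=h=k-1$. Since $Jv$ already has rank $h$, (6) forces the derivatives of $\Phi$ in all coordinates other than $v$ to vanish almost everywhere. As $\Phi$ is locally Lipschitz, it is a function of $v$ alone.

In every training domain, $u$ is independent of $v$ and has mean zero, so $\mathbb E[Y|v]=0$. The unique best continuous function of $v$ is therefore $0$. It is feasible, because $\Phi=v$ determines the density ratios and is hence an invariance.

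After one domain is deleted, the threshold in (a) becomes $k-1=h$. Then $f^I$ is feasible, and it is the only predictor solving (1). ∎

### 4.6 Proof of Theorem 4

The first $m-1$ coordinates of $p^I(\cdot|x_1)$ form a separating map, and so does the identity. With Lemmas 5 and 6, this gives $d^*\le D$.

For the lower bounds, we may assume $D\ge2$. Since $D\le m-1$, there is a smooth embedding $\iota$ of $[-1,1]^D$ into the open probability simplex. Put $p^I(\cdot|x_1)=\iota(g(z))$, with $g$ and $z$ as in the proof of Theorem 2. This mechanism has rank at most $r$.

By Theorem 7 and compactness, there is $\delta'>0$ with the following property. Every continuous $\Phi$ with $h<D$ identifies two inputs whose label distributions are at least $\delta'$ apart in $\ell^1$. Hence $d^*=D$, which proves (a).

Near a nonuniform interior point of the simplex, the level set of the entropy is a smooth manifold of dimension $m-2$. If $m\ge D+2$, we can therefore choose $\iota$ so that the entropy has a constant value $H$ on its image. Then $\mathcal R^{o.o.d.}(f^I)=H$.

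The predictor $w\circ\Phi$ takes the same value at the two identified inputs. At one of them, this value is at least $\delta'/2$ from the true label distribution in $\ell^1$. By Pinsker's inequality, the risk in that point domain is at least $H+\delta'^2/8$. This proves (b). ∎

## 5 Conclusions

We have determined the worst-case feature dimension required by IRM in two regimes. Continuous invariance over all domains needs $\min\{d_1,2r+1\}$ features for a mechanism of rank $r\ge2$, and $\min\{d_1,2\}$ for rank one. In classification these numbers are also capped at $m-1$. In regression, piecewise $C^1$ invariance over $k$ training domains needs $\min\{d_1,d_{\mathcal Y}+k-1\}$ features to retain the optimal predictor.

Two questions remain. First, the example in Theorem 7 uses smooth cutoffs, and we do not know the sharp bound for real-analytic mechanisms. Second, Theorem 3 concerns exact invariance. Penalized versions of IRM can trade dimension against approximation error, and it would be useful to know how that error depends on the number of domains.
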